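# Online Mixture of Experts: A Short Proof of the No-Regret Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Etesami state that their optimistic weighted majority voting algorithm, $\theta$-WMV, has expected regret $\mathcal O(\sqrt{NT\log T})$ against the best weighted committee of $N$ experts. We prove this in half a page from Pinsker's inequality and the variance of a sample mean. The proof needs no tail bound, no inclusion-exclusion, no auxiliary assumption and no property of majority voting. It gives an absolute constant when the confidence radius scales with each expert's standard deviation, as they specify. For the larger Hoeffding radius, we show that an absolute constant requires a tie-breaking rule, and that a natural one suffices. We also give a short proof of the logarithmic bound for their elimination algorithm, in the form derived in their appendix.

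## 1 Introduction

A weighted vote among several experts can be more accurate than its best member. The right weights depend on the experts' competencies, which a learner usually has to estimate while the committee is already making decisions. This happens, for example, when several language models answer the same stream of questions.

**Online Mixture of Experts:** Liu and Etesami [1] formalize this problem. Their algorithm $\theta$-WMV plays, in each round, the weights that are best for optimistic estimates of the competencies. Its regret bound is our main subject.

Their argument has three stages. An assumption on sums of competencies is motivated by a Bonferroni expansion. A lemma then bounds the regret of a round by the total width of the confidence intervals. Finally, Hoeffding's inequality is applied to the sum of the estimation errors. The last two stages concern different quantities. After $t$ rounds the total width has order $N\sqrt{\log T/t}$, whereas Hoeffding's inequality bounds a signed sum by order $\sqrt{N\log T/t}$. As written, the argument therefore gives a factor $N$ in place of $\sqrt N$. The alternative proof in [1] loses a factor $2^N$, and we know of no other. This leaves the question, *is there a direct reason for the factor $\sqrt N$?*

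There is one. The accuracy of a voting rule is the probability of an event. Optimizing for estimates $q$ in place of the true competencies $p$ thus costs at most twice the total variation distance between two product measures. By Pinsker's inequality, this is at most

$$
\sqrt{2\sum_{i=1}^N\frac{(q_i-p_i)^2}{p_i(1-p_i)}}.
$$

After $t$ rounds each summand has mean $\mathcal O(\log T/t)$, and summing over $t$ finishes the proof.

**Key Contributions:**

> **A Short Proof:** Theorem 1 gives the $\theta$-WMV bound with explicit constants, for all competencies. Appendices A.1 and A.2 contain the whole proof and use none of our other results.

> **Every Confidence Radius:** Theorem 2 gives an absolute constant for radii that ignore the variances, under a tie-breaking rule. Proposition 1 shows that some such rule is necessary.

> **Expert Elimination:** Theorem 3 proves the other regret bound of [1] from a single good event. Its dependence on $N$ becomes additive.

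## 2 Problem Setting

Let $X_i^t\in\{0,1\}$ indicate that expert $i$ is correct in round $t$. These variables are independent. The mean $p_i$ of $X_i^t$ is the *competency* of expert $i$, and its variance is $v_i:=p_i(1-p_i)$.

For $a\in[0,1]^N$, let $\mu_a$ be the product measure on $\{0,1\}^N$ with mean $a$. We write $d_{\mathrm{TV}}(\mu,\nu):=\max_W|\mu(W)-\nu(W)|$, the maximum being over all events.

### 2.1 Weighted Majority Voting

Fix a quota $Q>0$. The feasible weights and their accuracy under competencies $a$ are

$$
\Theta:=\{\theta\in\mathbb R_+^N:\|\theta\|_1\le 2Q\},\qquad F(\theta,a):=\mu_a\{x:\theta\cdot x>Q\}.
$$

Put $F^*(a):=\max_{\theta\in\Theta}F(\theta,a)$. In [1] this maximum is computed by a mixed-integer program, which we treat as an exact solver. Giving weight $2Q$ to expert $i$ is called *following* that expert, and has accuracy $a_i$.

### 2.2 Egalitarian Majority Voting

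For a list $a$ of competencies, let $M(a)$ be the accuracy of simple majority, with ties settled by a fair coin. The *advantage* of appending a list $b$ is

$$
\mathcal A(a,b):=M(a,b)-M(a).
$$

For egalitarian voting only, we assume as in [1] that the competencies differ pairwise by at least $\Delta>0$. We label the experts so that $p_1>\dots>p_N$. Since $M$ is symmetric and nondecreasing, the best committee of size $k$ has accuracy $M_k:=M(p_1,\dots,p_k)$. Let $K$ be the largest maximizer of $M_k$.

**Definition 1. Consistency Gap:** Let $\Gamma$ be the largest number in $(0,1]$ with the following property. For every $k>K$, the advantage

$$
\mathcal A\big((p_1,\dots,p_K),(p_{K+1},\dots,p_k)\big)
$$

stays nonpositive when entries of the first list are lowered and entries of the second are raised, within $[0,1]$ and each by less than $\Gamma$.

Such a number exists because these advantages are negative and $\mathcal A$ is continuous. The definition retains the part of the "Consistent Inclusion" condition of [1] that we need.

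## 3 Online Learning

The closest earlier argument is that of Berend and Kontorovich [2, proof of Theorem 10]. They study the log-odds rule of Nitzan and Paroush [3] with estimated competencies. They compare its error under the true and estimated product measures in total variation, which they bound by the $\ell_1$ estimation error. We use the same comparison with a variance-weighted bound that is standard in distribution learning and testing, see Canonne et al. [4]. Merlis and Mannor [5] used variance weighting to improve the dependence on dimension in combinatorial bandits. Bai et al. [6] study the stability of weighted majority under estimated weights, and Zhang and Amini [7] bound the excess risk of learned ensemble weights in a different sampling model.

**Notion of Regret:** A learner that plays weights $\theta^t$ in round $t$ has regret

$$
R_T:=\sum_{t=1}^T\big(F^*(p)-F(\theta^t,p)\big).
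$$

For egalitarian voting, the summand is $M_K$ minus the accuracy of the committee played. As in [1], we bound the expected regret. Throughout, $T\ge2$.

**Confidence Radius:** Let $\hat p_i^t$ be the mean of $X_i^1,\dots,X_i^t$. For $\delta\in(0,1)$, the radius of [1] and the resulting optimistic estimate are

$$
u_i^t:=\sqrt{\frac{2\sigma_i^2L}{t}},\qquad q_i^t:=\min\{1,\hat p_i^t+u_i^t\},\qquad\text{where } L:=\log\frac4\delta .
$$

The truncation at $1$, left implicit in [1], keeps $q_i^t$ a probability. In [1], $\sigma_i^2$ is defined as the variance of expert $i$, but it is also used as a sub-Gaussian parameter, for which $1/4$ is the usual choice. We cover both readings.

### 3.1 Online Weighted Majority Voting ($\theta$-WMV)

**Algorithm 1** ($\theta$-WMV [1]). Start from any $\theta^1\in\Theta$. In round $t=1,\dots,T$:

1. Vote with weights $\theta^t$ and observe $X_1^t,\dots,X_N^t$.
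2. Compute $q^t$ and choose any $\theta^{t+1}\in\arg\max_{\theta\in\Theta}F(\theta,q^t)$.

**Lemma 1. Distance Between Product Measures** (standard, see [4]): Let $p,q\in[0,1]^N$, with $q_i=p_i$ whenever $p_i\in\{0,1\}$. Then

$$
d_{\mathrm{TV}}(\mu_q,\mu_p)^2\le\frac12\sum_{i:\,0<p_i<1}\frac{(q_i-p_i)^2}{p_i(1-p_i)}.
$$

(Proof in Appendix A.1.)

**Theorem 1. Regret of $\theta$-WMV:** Suppose that $\sigma_i^2\le\kappa v_i$ for all $i$. For every $p\in[0,1]^N$ and every choice of maximizers, Algorithm 1 satisfies

$$
\mathbb E R_T\le 1+\sqrt{8NT(1+2\kappa L)}.
$$

In particular, with the parameters $\sigma_i^2=v_i$ and $\delta=1/T$ of [1],

$$
\mathbb E R_T\le1+\sqrt{8NT\big(1+2\log(4T)\big)}\in\mathcal O\big(\sqrt{NT\log T}\big).
$$

*Sketch of Proof:* Round $t+1$ costs at most $2d_{\mathrm{TV}}(\mu_{q^t},\mu_p)$. The mean squared error of $q_i^t$ is at most $v_i(1+2\kappa L)/t$, and the factor $v_i$ cancels the denominator in Lemma 1. (Complete proof in Appendix A.2.)

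**Remark 1. Estimated Variances:** The learner need not know $v_i$. Suppose it uses $\hat p_i^t(1-\hat p_i^t)$ for $\sigma_i^2$. Two applications of Lemma 1 give

$$
d_{\mathrm{TV}}(\mu_{q^t},\mu_{\hat p^t})\le\sqrt{NL/t},\qquad \mathbb E\,d_{\mathrm{TV}}(\mu_{\hat p^t},\mu_p)\le\sqrt{N/(2t)}.
$$

By the triangle inequality, the same proof yields $\mathbb ER_T\le1+4\sqrt{NT}(\sqrt L+1)$.

**Larger Radii:** For the Hoeffding radius, $\sigma_i^2=1/4$, Theorem 1 still gives the stated rate on $(0,1)^N$, but $\kappa$ grows as a competency approaches $0$ or $1$. Some dependence of this kind is unavoidable if ties between maximizers are broken arbitrarily (Proposition 1). One natural convention removes it:

> **Tie Rule:** If some $q_i^t$ equals $1$, follow such an expert.

This choice has estimated accuracy $1$, so Algorithm 1 permits it.

**Lemma 2. Stability of Optimal Weights:** If $q\in(0,1)^N$ and $\theta$ maximizes $F(\cdot,q)$ over $\Theta$, then for every $p\in[0,1]^N$,

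$$
F(\theta,p)\ge F(\theta,q)-4\|p-q\|_2 .
$$

(Proof in Appendix A.3.)

**Theorem 2. Regret for Every Radius:** Suppose that $0<\sigma_i\le\sigma$ for all $i$. For every $p\in[0,1]^N$, Algorithm 1 with the Tie Rule satisfies

$$
\mathbb ER_T\le1+8\sqrt{NT(1+8\sigma^2L)}.
$$

*Sketch of Proof:* Repeat the proof of Theorem 1 with Lemma 2 in place of Lemma 1. (Complete proof in Appendix A.4.)

### 3.2 Successive Expert Elimination (SEE)

SEE adapts the elimination method of Even-Dar, Mannor and Mansour [8] to committees, and our proof follows their good-event pattern. We state the algorithm with the conservative removal test from the appendix of [1]. Let $\ell_i^t:=\max\{0,\hat p_i^t-u_i^t\}$. A *breakage* is a partition of the candidates into nonempty sets $A,B$ with $\min_{i\in A}\ell_i^t>\max_{j\in B}q_j^t$.

**Algorithm 2** (SEE [1]). Start with $C=\{1,\dots,N\}$. In round $t=1,\dots,T$:

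1. Play the majority vote of $C$ and update the estimates of its members.
2. For each breakage $(A,B)$, let $B_j$ consist of the $j$ members of $B$ with the largest upper limits $q_i^t$. The breakage *passes* if $\mathcal A(\ell_A^t,q_{B_j}^t)\le0$ for all $1\le j\le|B|$.
3. If some breakage passes, take the one with the smallest $A$ and set $C\gets A$.

For equal radii, ranking $B$ by upper limits agrees with the ranking by empirical means used in [1].

**Lemma 3. Soundness of the Removal Test:** Let $\ell\in(0,1)^n$ and $a\in[0,1]^n$, with $\ell\le a$ coordinatewise. If $\mathcal A(\ell,b)\le0$, then $\mathcal A(a,b)\le0$. (This implication is asserted in [1]. Proof in Appendix A.5.)

**Theorem 3. Regret of SEE:** Suppose that $X_i^t$ is sub-Gaussian with parameter $\sigma_i^2$, where $0<\sigma_i\le\sigma$. With $\delta=T^{-2}$, Algorithm 2 satisfies

$$
\mathbb ER_T\le\frac{32\sigma^2\log(4T^2)}{\min\{\Delta,\Gamma\}^2}+1+\frac N2 .
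$$

*Sketch of Proof:* While all confidence intervals are valid, no removal discards a better committee. Once they are narrow, the breakage after expert $K$ passes. (Complete proof in Appendix A.6.)

This implies the bound $\mathcal O(N\log T/\min\{\Delta,\Gamma\}^2)$ derived in the appendix of [1]. We tune $\delta$ to $T^{-2}$ in place of their $T^{-1}$ so that the intervals hold in all rounds at once. The main text of [1] displays $\Delta$ alone. Theorem 3 implies that form if the constant may depend on $\Gamma$, and Proposition 2 shows that it is false with an absolute constant.

## 4 Necessity of the Conditions

The Tie Rule in Theorem 2 and the gap $\Gamma$ in Theorem 3 cannot simply be dropped.

**Proposition 1. Ties Matter for the Hoeffding Radius:** Let $\sigma_i^2=1/4$ and $\delta=1/T$. For all large $n$, with $N=2n-1$ and $T=n^2$, there are distinct competencies and a choice of maximizers for which Algorithm 1 has $\mathbb ER_T\ge T/4$. Here $\sqrt{NT\log T}=o(T)$. (Proof in Appendix A.7.)

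**Proposition 2. The Competency Gap Is Not Enough:** For every $T$ and every learner that plays egalitarian committees, there are three experts with $\Delta=1/12$ on which $\mathbb ER_T\ge\sqrt T/288$. (Proof in Appendix A.8.)

## 5 Conclusion

The regret of $\theta$-WMV is controlled by the rate at which a product distribution is learned in total variation. The proof of Theorem 1 never uses the form of the voting rule, so it applies to any fixed class of rules. It treats optimism only as a bias, and setting the radius to zero gives $\mathbb ER_T\le1+\sqrt{8NT}$.

Two limitations remain. Accuracy is measured under a product law, so the results do not bound the true accuracy of correlated committees. The $\theta$-WMV analysis also requires feedback from every expert in every round.

## References

[1] L. Liu and J. Etesami. Online mixture of experts: No-regret learning for optimal collective decision-making. *NeurIPS*, 2025. arXiv:2510.21788.

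[2] D. Berend and A. Kontorovich. Consistency of weighted majority votes. *NIPS*, 2014. Numbering as in arXiv:1312.0451.

[3] S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review* 23:289–297, 1982.

[4] C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing Bayesian networks. *COLT*, 2017. arXiv:1612.03156.

[5] N. Merlis and S. Mannor. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. *COLT*, 2019. arXiv:1905.03125.

[6] S. Bai, D. Wang, T. Muller, P. Cheng and J. Chen. Stability of weighted majority voting under estimated weights. *AAMAS*, 2024. arXiv:2207.06118.

[7] Z. Zhang and A. A. Amini. Two sample sizes in test-time LLM ensembling: Buffered ERM and minimax theory. arXiv:2610.21363, 2026.

[8] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7:1079–1105, 2006.

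[9] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[10] E. Friedgut. On the measure of intersecting families, uniqueness and stability. *Combinatorica* 28:503–528, 2008.

[11] Y. Filmus. Erdős–Ko–Rado for $\mu_p$ using Katona's circle method. Manuscript, 2010.

[12] B. Efron. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics* 36:272–279, 1965.

[13] A. Saumard and J. A. Wellner. Log-concavity and strong log-concavity: A review. *Statistics Surveys* 8:45–114, 2014.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Pinsker's inequality [9, Lemma 2.5] states that $d_{\mathrm{TV}}(\mu,\nu)^2\le\frac12\mathrm{KL}(\mu\|\nu)$. The divergence of two product measures is the sum of the divergences of their coordinates. A coordinate with $q_i=p_i$ contributes zero. Since $\log y\le y-1$, any other coordinate contributes

$$
q_i\log\frac{q_i}{p_i}+(1-q_i)\log\frac{1-q_i}{1-p_i}
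\le\frac{q_i^2}{p_i}+\frac{(1-q_i)^2}{1-p_i}-1
=\frac{(q_i-p_i)^2}{p_i(1-p_i)}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 1

Let $D_t:=d_{\mathrm{TV}}(\mu_{q^t},\mu_p)$. For every $\theta$, the numbers $F(\theta,p)$ and $F(\theta,q^t)$ are probabilities of the same event, so they differ by at most $D_t$. Hence

$$
F^*(p)\le F^*(q^t)+D_t=F(\theta^{t+1},q^t)+D_t\le F(\theta^{t+1},p)+2D_t .
$$

Truncation at $1$ can only bring an estimate closer to $p_i$. As $\hat p_i^t$ has mean $p_i$ and variance $v_i/t$,

$$
\mathbb E(q_i^t-p_i)^2\le\mathbb E(\hat p_i^t-p_i+u_i^t)^2=\frac{v_i+2\sigma_i^2L}{t}.\tag{1}
$$

The right side is at most $v_i(1+2\kappa L)/t$. In particular, $q_i^t=p_i$ almost surely when $v_i=0$. Lemma 1 now gives $\mathbb ED_t^2\le N(1+2\kappa L)/(2t)$. The first round costs at most $1$, and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Therefore

$$
\mathbb ER_T\le1+2\sum_{t=1}^{T-1}\sqrt{\mathbb ED_t^2}\le1+\sqrt{8NT(1+2\kappa L)}.\qquad\blacksquare
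$$

### A.3 Proof of Lemma 2

Put $d:=\|p-q\|_2$. We may assume that $0<d<1/4$ and that $q_1=\max_iq_i$. Let $W:=\{x:\theta\cdot x>Q\}$. This family is increasing, so $\mu_a(W)$ is nondecreasing in $a$. It is also *intersecting*: any two of its members share a coordinate equal to $1$, because $\|\theta\|_1\le2Q$.

**No Competent Expert:** Suppose that $q_1<1/2$. The biased Erdős–Ko–Rado theorem ([10], see also [11, Theorem 1]) states that for $0<s<1/2$, an intersecting family has $\mu_{(s,\dots,s)}$-measure at most $s$, with equality only for the families $\{x:x_j=1\}$. By optimality and monotonicity,

$$
q_1\le\mu_q(W)\le\mu_{(q_1,\dots,q_1)}(W).
$$

So $W=\{x:x_j=1\}$ for some $j$, and the claim follows from $|p_j-q_j|\le d$. From now on, $q_1\ge1/2$.

**Identifying the Rule:** We use the pairing argument of [3]. For $0<\lambda\le1$, define

$$
w_i:=\max\Big\{0,\log\frac{q_i}{1-q_i}\Big\},\qquad
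r_i(\lambda):=\frac1{1+e^{-\lambda w_i}},\qquad
s(x):=\sum_iw_i(2x_i-1).
$$

Then $r_i(1)=\max\{q_i,1/2\}$ and $\mu_{r(\lambda)}(x)=e^{\lambda s(x)}\mu_{r(\lambda)}(\mathbf 1-x)$.

Call a family *proper* if it contains exactly one point of each pair $\{x,\mathbf 1-x\}$, and that point has $s\ge0$. Among the families that contain no such pair, the proper ones are exactly those of largest $\mu_{r(\lambda)}$-measure. This holds for every $\lambda$.

For small $\eta>0$, rescale the weights $w+(\eta,0,\dots,0)$ to total $2Q$. Their winning family $W_0$ is proper and does not depend on any coordinate with $q_i<1/2$. Thus

$$
\mu_{r(1)}(W_0)=\mu_q(W_0)\le\mu_q(W)\le\mu_{r(1)}(W)\le\mu_{r(1)}(W_0).
$$

Equality holds throughout, so $W$ is proper. Moreover, $W$ depends on no coordinate with $q_i<1/2$, since otherwise $\mu_q(W)<\mu_{r(1)}(W)$. Delete those coordinates. Now $q=r(1)$ and $\|p-q\|_2\le d$.

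**Moving Away from the Boundary:** If $1-q_1\ge d^2$, take $\lambda=1$. Otherwise choose $\lambda$ so that $1-r_1(\lambda)=d^2$. Write $r:=r(\lambda)$ and $m:=1-r_1$. Then

$$
r\le q,\qquad m\ge d^2,\qquad r_i(1-r_i)\ge m/2\quad\text{for all } i.
$$

Being proper, $W$ is at least as accurate under $r$ as following expert $1$, so $\mu_r(W^c)\le m$. Since either $r=q$ or $m=d^2$, we also have $\mu_r(W^c)\le\mu_q(W^c)+d^2$.

**Changing the Measure:** Let $a_i:=\min\{p_i,r_i\}$. As $r\le q$, we have $\|a-r\|_2\le d$. The Cauchy–Schwarz inequality under $\mu_r$, applied to $\mathbb 1_{W^c}$ and $\mu_a/\mu_r-1$, gives

$$
\big(\mu_a(W^c)-\mu_r(W^c)\big)^2
\le m\left(\prod_i\Big(1+\frac{(a_i-r_i)^2}{r_i(1-r_i)}\Big)-1\right)
\le m\big(e^{2d^2/m}-1\big)\le9d^2 .
$$

The last step uses $e^{2y}-1\le9y$ on $[0,1]$. Hence

$$
\mu_p(W^c)\le\mu_a(W^c)\le\mu_q(W^c)+d^2+3d\le\mu_q(W^c)+4d.\qquad\blacksquare
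$$

### A.4 Proof of Theorem 2

Lemma 2 gives $F^*(b)\le F^*(a)+4\|a-b\|_2$ for $b\in(0,1)^N$ and $a\in[0,1]^N$. This extends to all $b\in[0,1]^N$, because $F^*$ is a maximum of finitely many polynomials and is therefore continuous.

Put $d_t:=\|q^t-p\|_2$. We claim that $F(\theta^{t+1},q^t)\le F(\theta^{t+1},p)+4d_t$. If some $q_i^t=1$, then $\theta^{t+1}$ follows one expert and the claim is immediate. Otherwise $q^t\in(0,1)^N$, as the radii are positive, and Lemma 2 applies. Thus

$$
F^*(p)\le F^*(q^t)+4d_t=F(\theta^{t+1},q^t)+4d_t\le F(\theta^{t+1},p)+8d_t .
$$

Inequality (1) holds for any fixed $\sigma_i$, and gives $\mathbb Ed_t^2\le N(1+8\sigma^2L)/(4t)$. Summing over $t$ as in Appendix A.2 proves the theorem. $\blacksquare$

### A.5 Proof of Lemma 3

We use Efron's theorem ([12], see [13, Theorem 6.1 and Remark 6.2]). If $Y_1,\dots,Y_n$ are independent Bernoulli variables with sum $S$, and $\phi$ is coordinatewise nondecreasing, then $\mathbb E[\phi(Y)\mid S=s]$ is nondecreasing in $s$. Taking $Y\sim\mu_\ell$ and $\phi=\mu_a/\mu_\ell$ shows that

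$$
\rho(s):=\frac{\mu_a(S=s)}{\mu_\ell(S=s)}
$$

is nondecreasing.

Let $g(s)$ be the change in accuracy caused by appending $b$, given that $s$ of the first $n$ experts are correct. Then $g(s)\ge0$ for $s<n/2$ and $g(s)\le0$ for $s>n/2$. With $c:=\rho(\lceil n/2\rceil)\ge0$, it follows that $g(s)\rho(s)\le c\,g(s)$ for every $s$. Therefore

$$
\mathcal A(a,b)=\mathbb E_\ell[g(S)\rho(S)]\le c\,\mathbb E_\ell[g(S)]=c\,\mathcal A(\ell,b)\le0.\qquad\blacksquare
$$

### A.6 Proof of Theorem 3

The sub-Gaussian tail bound gives $\mathbb P(|\hat p_i^t-p_i|>u_i^t)\le\delta/2$. So, outside an event of probability at most $NT\delta/2$, we have $|\hat p_i^t-p_i|\le u_i^t$ for all $i$ and all $t\le T$. The exceptional event contributes at most $NT^2\delta/2=N/2$ to the expected regret. Assume that it does not occur.

**Removals Are Safe:** Every breakage respects the true order. Hence the candidate set always has the form $\{1,\dots,c\}$, and a breakage has $A=\{1,\dots,k\}$ with $k<c$. The lower limits on $A$ are positive by the definition of a breakage, and below $1$ because the radii are positive. The $j$-th largest upper limit in $B$ is at least $p_{k+j}$. If the breakage passes, monotonicity of $M$ therefore gives

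$$
\mathcal A\big(\ell_A^t,(p_{k+1},\dots,p_{k+j})\big)\le0\qquad(1\le j\le c-k).
$$

By Lemma 3, $M_k\ge\max\{M_{k+1},\dots,M_c\}$. So the candidate set is optimal when $c\le K$ first holds, and later removals keep it optimal.

**Removal Happens Early:** Let $\gamma:=\min\{\Delta,\Gamma\}$, and let $t_0$ be the least integer greater than $32\sigma^2L/\gamma^2$. We may assume that $t_0\le T$. In round $t_0$ every radius is below $\gamma/4$, so every confidence limit is at distance less than $\gamma/2$ from its competency. If $c>K$ at that time, the split after expert $K$ is a breakage and the upper limits are in the true order. This breakage passes by Definition 1.

Thus $c\le K$ after round $t_0$, and the regret is at most $t_0\le32\sigma^2L/\gamma^2+1$. $\blacksquare$

### A.7 Proof of Proposition 1

Take $n$ strong experts with $1-p_i\in[1/(2n),1/n]$ and $n-1$ weak experts with $p_i\in(0,n^{-2}]$, all distinct. For large $n$, we have $u_i^t\ge3/\sqrt t$. A strong expert has $1-p_i\le1/\sqrt t$ for $t\le T$, so $q_i^t<1$ forces $p_i-\hat p_i^t>2/\sqrt t$. By Chebyshev's inequality, this has probability at most $v_i/4\le1/(4n)$.

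In each round, then, all strong experts have $q_i^t=1$ with probability at least $3/4$. In that case the equal weights $\theta_i=2Q/N$ have estimated accuracy $1$, and we let the algorithm choose them. They succeed only if all strong experts are correct or some weak expert is correct. Their true accuracy is thus at most $e^{-1/2}+1/n$, whereas $F^*(p)\ge1-1/n$. For large $n$,

$$
\mathbb ER_T\ge\tfrac34(T-1)\big(1-e^{-1/2}-2/n\big)\ge T/4.\qquad\blacksquare
$$

The auxiliary assumption of [1] does not exclude this example. It asks that $\mu_b(W)-\mu_a(W)\le\sum_i(b_i-a_i)$ for lower and upper estimates $a\le b$. This holds for all $a\le b$ in $[0,1]^N$, by coupling the coordinates.

### A.8 Proof of Proposition 2

We use Le Cam's two-point method [9, Chapter 2]. Let $\eta:=1/(42\sqrt T)$ and

$$
p^\pm:=\big(\tfrac67\pm\eta,\ \tfrac34,\ \tfrac23\big).
$$

Both instances have minimum gap $1/12$. Since $M_3=\frac12+\frac5{12}p_1$, we have $M_1-M_3=\pm7\eta/12$. A committee of two has the average accuracy of its members. Hence every committee other than $\{1\}$ and $\{1,2,3\}$ loses at least $1/24\ge7\eta/12$. It follows that $\{1\}$ loses $7\eta/12$ under $p^-$, and every other committee loses at least that much under $p^+$.

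Apply Lemma 1 to all $3T$ outcomes, using $p_1^-(1-p_1^-)\ge6/49$. The squared total variation distance between their two laws is at most

$$
\frac T2\cdot\frac{(2\eta)^2}{6/49}=\frac1{108}<\frac14 .
$$

The committee $C_t$ played in round $t$ therefore satisfies $\mathbb P_+(C_t\ne\{1\})+\mathbb P_-(C_t=\{1\})\ge1/2$. The two expected regrets sum to at least $7\eta T/24=\sqrt T/144$, so one of them is at least $\sqrt T/288$. $\blacksquare$
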